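# Incompressible Gauge Symmetry in Transformer Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The query–key and value–output pairs of an attention head of width $k$ each carry a $\mathrm{GL}(k)$ gauge symmetry, so $k^2$ parameters per pair are redundant. We ask how many of them can be removed when compression and decompression are continuous. The answer is exactly $k(k+1)/2$: the remaining $\dim \mathrm{O}(k)$ parameters must be kept although the function does not depend on them. This holds even if all heads and layers are encoded jointly and the decoder may widen the heads up to $d_{\text{model}}-2$. Saving one more parameter forces an error of at least $1/4$ on well-conditioned weights of unit scale. For a 110M-parameter Transformer, exactly 599,040 of the 1,179,648 gauge dimensions can be removed. With rotary embeddings or grouped-query attention, the optimal saving is again the dimension of the gauge group minus that of its maximal compact subgroup. For a single pair with $d_{\text{model}}\ge k^3+k^2$, the same optimum holds for every differentiable reparametrization, whatever architecture it decodes into. Finally, differentiable gauge-invariant codes are longer than the weights they encode, by more than 9% at GPT-2 dimensions.

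## 1 Introduction

A Transformer has more parameters than its function has degrees of freedom. Replacing $(W_Q,W_K)$ by $(W_QC,\,W_KC^{-\top})$ changes no attention score, and the value and output matrices have the same freedom. Generically, these transformations and head permutations are all the symmetries of an attention layer (Tran et al., 2025). The paper *Maximal Gauge Symmetry in Transformer Architectures* (Anonymous, henceforth MGS) counts $h(d_k^2+d_v^2)$ redundant dimensions per layer and proposes to remove them all by gauge fixing.

The canonical form in MGS falls short of that count. Its two conditions, balanced query–key Gram matrices and orthonormal values, are equations between symmetric matrices. They fix $k(k+1)/2$ parameters per pair and leave a whole group $\mathrm{O}(k)$, where Proposition E.9 of MGS asserts a discrete residue. Pivoting schemes do remove all $k^2$ parameters (Zhao, 2025), but they blow up or switch pivots as the weights vary.

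Could a better continuous scheme close this gap? The question matters whenever the compressed weights are themselves trained, interpolated, or produced by another network. Dimension counting does not answer it, since all $k^2$ parameters can be removed near any given point. Known obstructions to continuous gauge fixing do not answer it either. An encoder need not be invariant, and it may collapse different parts of the orbits in different regions or let the heads share storage. We prove that none of this helps.

**Our Contributions.** (1) **The exact limit of continuous compression.** The optimal saving is $k(k+1)/2$ per pair, jointly over the model, and any shorter code makes an error of constant size (Theorem 3.1). (2) **Architectural variants.** We find the exact saving with rotary position embeddings (RoPE) and with shared keys and values (Theorem 3.3). (3) **Unrestricted decoders.** When $d_{\text{model}}\ge k^3+k^2$, no differentiable reparametrization of a pair does better (Theorem 4.2). (4) **The cost of invariance.** The shortest differentiable gauge-invariant code has between $\frac52 d_{\text{model}}k-O(k^2)$ and $3d_{\text{model}}k$ coordinates per pair, against $2d_{\text{model}}k$ raw weights (Theorem 4.3).

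## 2 Transformer Architecture and Mathematical Framework

### 2.1 Attention as a List of Matrix Pairs

Write $d=d_{\text{model}}$. A layer with $h$ heads and no biases computes

$$\mathrm{MHA}(X)=\sum_{i=1}^h \mathrm{softmax}\!\Big(\tfrac{1}{\sqrt{d_k}}\,XW_Q^{(i)}W_K^{(i)\top}X^\top\Big)\,XW_V^{(i)}W_{O,i}.$$

A *pair of width $k$* is $(A,B)\in(\mathbb R^{d\times k})^2$, and its *product* is $\mu(A,B)=AB^\top$. Each head has the pairs $(W_Q,W_K)$ and $(W_V,W_O^\top)$. We index the $2hL$ pairs of an $L$-layer model by $\alpha$, with widths $k_\alpha$ and products $\mu_\alpha$.

Let $\Theta$ be the space of all these weights, and $\Theta_*$ the subset where every matrix has full column rank. On full-rank pairs, $\mu$ is a principal $\mathrm{GL}(k)$-bundle over the manifold $\mathcal R_k$ of rank-$k$ matrices, which has dimension $2dk-k^2$. Matrix norms are spectral norms.

### 2.2 Continuous Codes

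**Definition 2.1 (Continuous code).** A *continuous code of length $N$ and output width $k'$* consists of a continuous encoder $E:\Theta_*\to\mathbb R^N$ and a continuous decoder $D$ on $E(\Theta_*)$. For each $\alpha$, the decoder returns a pair of width $k'$, with narrower pairs padded by zeros. The code is *lossless* if $\mu_\alpha\circ D\circ E=\mu_\alpha$ for every $\alpha$. Its *saving* is $\dim\Theta-N$.

The encoder may mix all heads and layers. We assume no invariance and no Lipschitz bound.

## 3 The Exact Limit of Continuous Compression

Put

$$N_*=\sum_\alpha\Big(2dk_\alpha-\frac{k_\alpha(k_\alpha+1)}2\Big).$$

**Theorem 3.1 (Optimal Continuous Compression).** *Suppose $d\ge 2k_\alpha+2$ and $k_\alpha\le k'\le d-2$ for all $\alpha$.*

*(a) There is a real-analytic lossless code of length $N_*$ whose output is gauge equivalent to its input.*

*(b) For every continuous code of length $N<N_*$ and output width $k'$, some $\theta\in\Theta_*$ satisfies*

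$$\max_\alpha\big\|\mu_\alpha(D(E(\theta)))-\mu_\alpha(\theta)\big\|\ge\tfrac14 .$$

*Moreover, $\theta$ can be chosen with every $\mu_\alpha(\theta)$ within $1/2$ of an orthogonal projector.*

*Proof sketch.* Part (a) uses two QR factorizations. For (b), consider the pairs $(U,U)$ with $U^\top U=I$, which form a product $P_0$ of Stiefel manifolds. The column spaces of the decoded products form vector bundles over the set of codewords. Because the decoder returns factors of width $k'$, these bundles embed in a trivial bundle of rank $d-2$. Relative Stiefel–Whitney classes and Steenrod squares then show that every cohomology class of $P_0$ is pulled back from the set of codewords. Multiplying the top class by a Thom class gives a nonzero class of degree $N_*$ on a compact pair in $\mathbb R^N$. *Full proof in Appendices A and B.1–B.2.* □

**Corollary 3.2 (Function-level losslessness).** *The minimal length is still $N_*$ if we require only that each decoded layer has $h$ heads and computes the same map $\mathrm{MHA}$ on sequences of every length.* Proof in Appendix B.3.

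MGS also imposes its condition A6, that $[W_Q\mid W_K]$ has rank $2d_k$ in each head. The pairs $(U,U)$ violate it. The next result shows that the obstruction survives on this smaller domain, and it covers the other architectures in MGS.

**Theorem 3.3 (Generic stratum, RoPE and head sharing).** *Let $d\ge4\max(d_k,d_v)$, and let the query heads of each layer form $g$ key/value groups. Consider continuous codes defined only on the weights in $\Theta_*$ that satisfy A6, whose decoders return gauge-equivalent weights. The largest possible saving is*

$$Lg\Big(\frac{d_k(d_k+1)}2+\frac{d_v(d_v+1)}2\Big)\ \text{ without RoPE},\qquad Lg\Big(\frac{d_k}2+\frac{d_v(d_v+1)}2\Big)\ \text{ with RoPE}.$$

Proof in Appendix B.4.

Standard attention is the case $g=h$. With RoPE, the query–key gauge group is $\mathrm{GL}(1,\mathbb C)^{d_k/2}$. In every case the saving is $\dim G-\dim K$, where $K$ is a maximal compact subgroup of the gauge group $G$.

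## 4 Extensions to Arbitrary Reparametrizations

### 4.1 Decoders That Return Only the Function

The proof of Theorem 3.1(b) applies to codewords in any metric space of covering dimension $N$. In that generality some restriction on the width is necessary: at $k'=d$ one can encode a pair by its product $M\in\mathcal R_k$ and decode to $(M,I)$. Unrestricted decoders therefore need a second argument, which uses the fact that the code space is Euclidean.

**Definition 4.1 (Reparametrization).** A *reparametrization of length $N$* consists of a $C^1$ map $E:\Theta_*\to\mathbb R^N$ and $C^1$ maps $D_\alpha$ from an open neighborhood of $E(\Theta_*)$ to $\mathbb R^{d\times d}$, such that $D_\alpha\circ E=\mu_\alpha$.

**Theorem 4.2 (Optimality Among All Reparametrizations).** *For a single pair of width $k$ with $d\ge k^3+k^2$, the minimal length of a reparametrization is $2dk-k(k+1)/2$.*

*Proof sketch.* The decoder induces a submersion from an open subset of $\mathbb R^N$ to $\mathcal R_k$. If $N$ is too small, its kernel has small rank. This forces every high-degree characteristic class of the column-space bundle to vanish on the code space, which replaces the width restriction. *Full proof in Appendices C.1–C.2.* □

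### 4.2 Gauge-Invariant Codes Are Expansions

MGS (§7.5) suggests architectures built on gauge-invariant features. Call a reparametrization *invariant* if $E$ is constant on the orbits of $\prod_\alpha\mathrm{GL}(k_\alpha)$.

**Theorem 4.3 (Cost of Invariance).** *Let $k<d$ both be even. For $S$ pairs of width $k$, encoded jointly, the minimal length $N$ of an invariant reparametrization satisfies*

$$\tfrac52dk-\tfrac{15}4k^2+\tfrac72k\ \le\ N/S\ \le\ 3dk-2k^2 .$$

*In particular, $N>\dim\Theta$ whenever $d\ge8k$.* Proof in Appendix C.3.

### 4.3 Rank-Deficient Weights

Some restriction such as full rank is needed for a smooth scheme to save anything.

**Proposition 4.4.** *Let $d\ge2k$. Suppose that, for a single pair, $\mu=D\circ E$ near $(0,0)$, where $E$ and $D$ are $C^2$ and $E$ takes values in $\mathbb R^N$. Then $N\ge2dk$.* Proof in Appendix C.4.

## 5 Practical Implications

Table 1 evaluates the results for GPT-2 Small and BERT-Base, which have $d=768$, $k=64$ and 288 pairs of 98,304 weights each.

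| Requirement on the code | Best saving per pair | Best saving per model |
|---|---|---|
| Pivoting, with stored pivot indices | 4,096 | 1,179,648 |
| Continuous, output width at most 766 | exactly 2,080 | exactly 599,040 |
| Differentiable and gauge invariant | at most −9,440 | at most −2,718,720 |

Table 1: Real parameters saved by lossless codes. A negative saving is an expansion.

For storing one fixed checkpoint, discontinuity is harmless and pivoting is appropriate. Our bounds concern schemes that must work across weight space. A continuous weight autoencoder with fewer than $N_*$ latent coordinates has worst-case error at least $1/4$ on the test weights of Theorem 3.1, however large its networks are, even though the error ignores the gauge. An orthonormalizing gauge of the kind used in MGS is therefore already optimal.

## 6 Related Work

The symmetry group of an attention layer is characterized by Tran et al. (2025) and by MGS, which also treats RoPE and head sharing. Konda (2026) studies entire decoders. Zhao (2025) removes $k^2$ parameters per pair by choosing basis rows or columns, which works almost everywhere. Koike-Akino (2026) uses gauge freedom in rate–distortion compression.

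Obstructions to global gauge fixing go back to Gribov (1978) and Singer (1978). The closest machine learning result is that of Dym et al. (2024), who rule out continuous canonicalization for orthogonal groups acting on point clouds. These results exclude sections of the quotient map. We allow encoders that are not invariant and decoders that leave the original parameter space, and we determine the exact number of dimensions the obstruction costs.

Lower bounds for continuous encoder–decoder pairs appear in the manifold widths of DeVore et al. (1989) and in work on autoencoders (Kvalheim & Sontag, 2023). Paluzo-Hidalgo & Ike (2026) use characteristic classes to obstruct single-chart autoencoders. In those settings the decoder must recover the input itself. For linear sketches, $4dk-4k^2$ generic measurements determine every matrix of rank at most $k\le d/2$ (Eldar et al., 2012). Theorem 4.3 places the constant for differentiable sketches of rank-$k$ matrices between $5/2$ and $3$.

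Our tools are classical. The cohomology of Stiefel and Grassmann manifolds is from Borel (1953a,b), and the use of Steenrod squares on Stiefel manifolds follows Steenrod & Whitehead (1951). Theorem 4.3 applies the standard normal-bundle obstruction to immersions (Milnor & Stasheff, 1974).

## 7 Discussion and Future Directions

Theorems 3.1 and 3.3 apply at production sizes. Theorem 4.2 does not: it covers rank-8 factorizations from $d=576$, but heads of width 64 only from $d=266{,}240$. We do not know whether it extends to smaller $d$, to joint encoding, or to merely continuous maps. The constant in Theorem 4.3 is also undetermined. Throughout, each attention map must be preserved, so we do not address savings from symmetries of the whole network, such as rotations of the residual stream.

## 8 Conclusion

The dimension of the gauge group measures local redundancy. A continuous code that returns attention weights can remove only the noncompact part of that group, and a QR factorization removes all of that part. Insisting on differentiable gauge-invariant coordinates costs more parameters than the original model has.

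## References

Anonymous. Maximal gauge symmetry in Transformer architectures. ICLR submission.

A. Borel. Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts. *Ann. of Math.* 57, 1953a.

A. Borel. La cohomologie mod 2 de certains espaces homogènes. *Comment. Math. Helv.* 27, 1953b.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

Y. C. Eldar, D. Needell, and Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.* 33, 2012.

V. N. Gribov. Quantization of non-Abelian gauge theories. *Nucl. Phys. B* 139, 1978.

W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.

T. Koike-Akino. Neural compression over equivalence classes: Exact gauges and functional rate-distortion. arXiv:2611.07233, 2026.

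P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? arXiv:2310.02250, 2023.

D. Lazard. Gröbner bases, Gaussian elimination and resolution of systems of algebraic equations. *EUROCAL*, 1983.

J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton, 1974.

E. Paluzo-Hidalgo and Y. Ike. Learning tangent bundles and characteristic classes with autoencoder atlases. arXiv:2602.22873, 2026.

I. M. Singer. Some remarks on the Gribov ambiguity. *Comm. Math. Phys.* 60, 1978.

N. E. Steenrod and J. H. C. Whitehead. Vector fields on the $n$-sphere. *PNAS* 37, 1951.

V.-H. Tran et al. Equivariant neural functional networks for Transformers. *ICLR*, 2025. arXiv:2410.04209.

J. Zhao. Accelerating attention with basis decomposition. arXiv:2510.01718, 2025.

## A Topological Framework

### A.1 Conventions and Classical Facts

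We use Čech cohomology, which agrees with singular cohomology on manifolds. A compact metric pair of covering dimension at most $N$, in particular a compact pair in $\mathbb R^N$, has no cohomology above degree $N$ (Hurewicz & Wallman, 1941).

For a map $E:Y\to Z$ of metrizable spaces, $(Z,Y)$ denotes the mapping cylinder with its end $Y$. The image of $E^*$ is the kernel of $\delta:H^n(Y)\to H^{n+1}(Z,Y)$. Given a bundle on the cylinder with a trivialization over $Y$, each characteristic class $\kappa$ of positive degree has a relative version $\kappa^{\rm rel}\in H^*(Z,Y)$. It is natural and satisfies $(\kappa\kappa')^{\rm rel}=\kappa^{\rm rel}\smile\kappa'$.

Write $\bar w=w^{-1}$ and $\bar c=c^{-1}$ for the inverse total Stiefel–Whitney and Chern classes. Let $\rho:V_k(\mathbb F^m)\to\mathrm{Gr}_k(\mathbb F^m)$ send an orthonormal frame to its span. The pullback of the tautological bundle $\gamma$ under $\rho$ is canonically trivial. We use the following facts (Borel, 1953a,b).

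**(R)** $H^*(V_k(\mathbb R^m);\mathbb F_2)$ has as a basis the square-free monomials in classes $e_{m-k},\dots,e_{m-1}$, where $\deg e_n=n$. Set $e_n=0$ for $n\ge m$. Then, for all $n\ge m-k$,

$$\mathrm{Sq}^ie_n=\binom ni e_{n+i},\qquad \delta e_n=\bar w_{n+1}^{\rm rel}(\gamma).$$

**(C)** Over any field, $H^*(V_k(\mathbb C^m))$ is an exterior algebra on classes $f_j$ of degree $2j-1$, for $m-k<j\le m$, and $\delta f_j=\bar c_j^{\,\rm rel}(\gamma)$.

The formulas for $\delta$ say that the generators transgress to the characteristic classes of $\gamma^\perp$. For $n\ge m$, the real formula follows from $\bar w_{n+1}^{\rm rel}=\sum_{i=1}^kw_i^{\rm rel}\,\bar w_{n+1-i}=0$.

### A.2 Extending Cohomology Classes to the Code Space

**Lemma A.1 (Real extension).** *Let $Y=\prod_\alpha V_{k_\alpha}(\mathbb R^d)$, with projections $u_\alpha$ and $d\ge2k_\alpha+2$. Let $E:Y\to Z$ and $\varphi_\alpha:Z\to\mathrm{Gr}_{k_\alpha}(\mathbb R^d)$ satisfy $\varphi_\alpha E\simeq\rho u_\alpha$. If every $\varphi_\alpha^*\gamma$ embeds in the trivial bundle of rank $d-2$, then $E^*$ is onto in mod 2 cohomology.*

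*Proof.* Fix $\alpha$ and drop it from the notation. The homotopy extends $\varphi$ to the mapping cylinder so that it equals $\rho u$ on $Y$. The pullback $\xi$ of $\gamma$ is then trivialized over $Y$ by $u$.

The cylinder deformation retracts to $Z$, so $\xi$ embeds in the trivial bundle of rank $d-2$. By polar decomposition we may take the embedding to be isometric. It carries the trivialization to a map $a:Y\to V_k(\mathbb R^{d-2})$. Let $e_n'$ be the generators for this smaller Stiefel manifold. Applying (R) to both descriptions of $\xi$ gives

$$\delta u^*e_n=\bar w^{\rm rel}_{n+1}(\xi)=\delta a^*e_n'\qquad(d-k\le n\le d-1).$$

The classes $u_\alpha^*e_n$ generate the ring $H^*(Y)$. It therefore suffices to prove $a^*e_n'=0$ in this range.

Since $d-1<2(d-\max_\beta k_\beta)$, the Künneth formula shows that a class on $Y$ of degree between $1$ and $d-1$ is determined by its restrictions to the factors. Restrict $a$ to one factor $V_l(\mathbb R^d)$. For $d-k-2\le n\le d-1$, write $a^*e_n'=\varepsilon_ne_n$. Here we set $\varepsilon_n=0$ when $n<d-l$, where the cohomology group vanishes. Then $\varepsilon_{d-2}=\varepsilon_{d-1}=0$, and naturality of the Steenrod squares gives

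$$\varepsilon_n=\varepsilon_{n+i}\quad\text{whenever }\tbinom ni\text{ is odd and }d-l\le n+i\le d-1.$$

Suppose $\varepsilon_n=1$ for some $n\ge d-k$, and take the largest such $n$. Then $d-l\le n\le d-3$.

- If $n$ is odd, $i=1$ gives $\varepsilon_{n+1}=1$.
- If $n\equiv2\pmod4$, $i=2$ gives $\varepsilon_{n+2}=1$.
- If $n\equiv0\pmod4$, both $\binom{n-1}1$ and $\binom{n-1}2$ are odd, so $\varepsilon_{n+1}=\varepsilon_{n-1}=\varepsilon_n=1$.

Each case contradicts the choice of $n$. □

**Lemma A.2 (Complex extension).** *Let $m\ge2k$. Let $u:Y\to V_k(\mathbb C^m)$, $E:Y\to Z$ and $\varphi:Z\to\mathrm{Gr}_k(\mathbb C^m)$ satisfy $\varphi E=\rho u$. Suppose that, over a given field, $\bar c_j(\varphi^*\gamma)=0$ for all $j>m-2k$. Then the image of $u^*$ lies in the image of $E^*$.*

*Proof.* For $j>m-k$, fact (C) and the identity $c\bar c=1$ give

$$\delta u^*f_j=\bar c_j^{\,\rm rel}=-\sum_{i=1}^kc_i^{\rm rel}\smile\bar c_{j-i}(\varphi^*\gamma)=0.\qquad\square$$

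### A.3 From Cohomology to Code Length

**Lemma A.3 (Dimension bound).** *Let $q:P\to\mathcal B$ be a submersion, and let $\mathcal B_0\subset\mathcal B$ be a compact submanifold without boundary whose preimage $P_0$ is compact. Let $T'\subset T\subset P$ be compact, with $T\setminus T'$ an open neighborhood of $P_0$. Let $E:T\to\mathbb R^N$ be continuous, and put $Z=E(T)$. Assume that*

1. *some continuous $\pi:Z\to\mathcal B$ satisfies $\pi E\simeq q$ as maps $(T,T')\to(\mathcal B,\mathcal B\setminus\mathcal B_0)$;*
2. *the map $H^*(Z;\mathbb F_2)\to H^*(P_0;\mathbb F_2)$ induced by $E$ is onto.*

*Then $N\ge\dim P$.*

*Proof.* Let $\tau\in H^*(\mathcal B,\mathcal B\setminus\mathcal B_0)$ be the mod 2 Thom class. Choose $x\in H^{\dim P_0}(Z)$ whose pullback evaluates to $1$ on $[P_0]$. Then

$$x\smile\pi^*\tau\in H^{\dim P}(Z,E(T')).$$

This class pulls back to $E^*x\smile q^*\tau$ in $H^{\dim P}(T,T')=H_c^{\dim P}(T\setminus T')$. Since $q$ is a submersion, $q^*\tau$ is Poincaré dual to $P_0$. The pullback therefore evaluates to $1$ on the fundamental class of $T\setminus T'$. Hence a compact pair in $\mathbb R^N$ has nonzero cohomology in degree $\dim P$. □

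## B Complete Proofs for Continuous Codes

### B.1 Proof of Theorem 3.1(a)

We treat each pair separately. Write $A=UR$, where $U^\top U=I$ and $R$ is upper triangular with positive diagonal. Put $C=BR^\top$, so that $(U,C)$ is gauge equivalent to $(A,B)$.

Take the first $k(k+1)/2$ entries of $C$ and arrange them in an upper triangular matrix. Exponentiate its diagonal entries and call the result $R'$. The codeword consists of $UR'$ and the remaining entries of $C$, which is $2dk-k(k+1)/2$ numbers.

The QR factorization of $UR'$ returns $U$ and $R'$, and hence $(U,C)$. Both maps are real analytic on open sets. □

### B.2 Proof of Theorem 3.1(b)

Let $P\subset\Theta_*$ be the submanifold where $A^\top A=I$ in every pair, so $\dim P=N_*$. The products define a principal $\prod\mathrm O(k_\alpha)$-bundle $q:P\to\mathcal B=\prod\mathcal R_{k_\alpha}$. Let $\mathcal B_0$ consist of the tuples of orthogonal projectors. Its preimage $P_0$ consists of the tuples of pairs $(U,U)$, so $P_0=\prod V_{k_\alpha}(\mathbb R^d)$.

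Let $T\subset P$ be the set where every $\mu_\alpha$ is at distance at most $1/2$ from the rank-$k_\alpha$ projectors. Let $T'\subset T$ be the set where at least one distance equals $1/2$. Both sets are compact, since on $T$ the singular values of each $B$ lie in $[1/2,3/2]$.

Suppose all errors on $T$ are less than $1/4$. We verify the hypotheses of Lemma A.3. For $z\in Z=E(T)$, let $(A'_\alpha(z),B'_\alpha(z))$ be the decoded pair and $\hat M_\alpha(z)$ its product.

*Hypothesis 1.* For $\theta\in T$ and $t\in[0,1]$, set

$$M_t=(1-t)\,\mu_\alpha(\theta)+t\,\hat M_\alpha(E(\theta)),\qquad k=k_\alpha .$$

Weyl's inequality gives $\sigma_k(M_t)>1/4>\sigma_{k+1}(M_t)$. The best rank-$k$ approximation $[M_t]_k$ is therefore unique and continuous, and

$$\big\|[M_t]_k-\mu_\alpha(\theta)\big\|<\tfrac14+\tfrac14 .$$

If $\mu_\alpha(\theta)$ is at distance $1/2$ from the projectors, then $[M_t]_k$ is never a projector. Thus $\pi(z)=([\hat M_\alpha(z)]_{k_\alpha})_\alpha$ satisfies hypothesis 1.

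*Hypothesis 2.* Let $\varphi_\alpha(z)$ be the column space of $\pi_\alpha(z)$. The same homotopy shows $\varphi_\alpha E\simeq\rho u_\alpha$ on $P_0$. A nonzero $v\in\varphi_\alpha(z)$ satisfies

$$B'_\alpha(z)\,A'_\alpha(z)^\top v=\hat M_\alpha(z)^\top v\ne0 .$$

So $v\mapsto A'_\alpha(z)^\top v$ embeds $\varphi_\alpha^*\gamma$ in the trivial bundle of rank $k'\le d-2$, and Lemma A.1 applies.

Lemma A.3 now gives $N\ge N_*$. The argument used the code only on $T$. □

### B.3 Proof of Corollary 3.2

We use Theorem 3.1 of Tran et al. (2025). It states that if the matrices $M_i$ are pairwise distinct and $\sum_i\mathrm{softmax}(XM_iX^\top)XC_i=0$ for all $X$ of all lengths, then every $C_i$ is zero.

Absorb any change in the softmax scale into the decoded queries. Take the set $T$ above, and multiply the query matrix of head $i$ in each layer by $4^i$. The query–key products in a layer then have norms in the disjoint intervals $4^i\cdot[1/2,3/2]$, and the value–output products are nonzero.

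Apply the quoted theorem to the difference of the true and decoded layers, after collecting equal score matrices. Each of the $h$ true score matrices must occur among the $h$ decoded ones, with the same value–output product. Sorting the decoded heads by norm is continuous and restores their labels. Undoing the scaling gives a lossless code on $T$, so $N\ge N_*$ by B.2. □

### B.4 Proof of Theorem 3.3

For a group with $n$ query heads, let $A\in\mathbb R^{d\times k}$ be the shared key or value matrix. Let $B\in\mathbb R^{nd\times k}$ stack the corresponding query matrices or transposed output matrices.

With RoPE, join the two columns of each rotary plane into complex columns $a_j\in\mathbb C^d$ and $b_j\in\mathbb C^{nd}$, for $j\le r=d_k/2$. The gauge action is $(a_j,b_j)\mapsto(a_j\zeta_j,\,b_j/\bar\zeta_j)$, and the products are the matrices $a_jb_j^*$.

*Upper bound.* The construction of B.1 applies unchanged to stacked pairs. In a rotary plane, use the gauge to make $|a_j|=1$, delete one real coordinate $c$ of $b_j$, and store $e^ca_j$ in place of $a_j$. This saves one parameter per plane.

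*Lower bound.* Define $P$ by $A^\top A=I$ and $\operatorname{rank}B=k$ for ordinary pairs, and by $|a_j|=1$ and $b_j\ne0$ for rotary pairs. Its dimension is the claimed optimal length. The product map $q$ is a principal bundle with compact group. Choose $P_0$ factor by factor, where $i$ denotes the index of a head in its layer.

- For an ordinary pair, let $m=\lfloor d/2\rfloor\ge2k$. Identify $\mathbb C^m$ with $\mathbb R^{2m}\subset\mathbb R^d$, and let $J$ be multiplication by $\sqrt{-1}$. Take $A=U\in V_k(\mathbb C^m)$, and let $B$ have the blocks $4^iJU$.
- For a rotary pair, let $m=\lfloor d/4\rfloor\ge2r$. Define isometries $\mathbb C^m\to\mathbb C^{4m}\subset\mathbb C^d$ by $\iota_1v=(v,\sqrt{-1}\,v,0,0)/\sqrt2$ and $\iota_2v=(0,0,v,\sqrt{-1}\,v)/\sqrt2$. For $(v_1,\dots,v_r)\in V_r(\mathbb C^m)$, take $a_j=\iota_1v_j$, and let $b_j$ have the blocks $4^i\iota_2v_j$.

In both cases the $2d_k$ real query and key columns of each head are nonzero and orthogonal, so A6 holds on $P_0$. The set $P_0$ is invariant under the compact group, so it is the preimage of the submanifold $\mathcal B_0=q(P_0)$. Let $T$ be the preimage of a small closed tubular neighborhood of $\mathcal B_0$, and $T'$ the preimage of its boundary. For a small enough neighborhood, $T$ lies in the domain of the code.

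Sorting by the norms of the products restores the labels of heads and groups continuously. The decoded products then define $\pi$ with $\pi E=q$.

For an ordinary pair, project the columns of the decoded $A$ to $\mathbb C^m$. For a rotary pair, apply $\iota_1^*$ to the decoded $a_j$. Whether the resulting vectors are independent over $\mathbb C$ depends only on the products. They are independent over $\mathcal B_0$, and hence over a small enough neighborhood. Their span defines $\varphi$ with $\varphi E=\rho u$ on $P_0$, and they trivialize $\varphi^*\gamma$.

Lemma A.2, applied to every factor, gives hypothesis 2 of Lemma A.3. Hence $N\ge\dim P$. □

## C Complete Proofs for Reparametrizations

### C.1 The Normal Class of the Rank-$k$ Matrices

Cohomology in this appendix is rational. Let $\gamma$ and $\gamma'$ be the column-space and row-space bundles on $\mathcal R_k$. Each matrix maps its row space isomorphically to its column space, so $\gamma'\cong\gamma$. The tangent space is $\gamma\otimes\mathbb R^d+\mathbb R^d\otimes\gamma'$, and the two summands meet in $\gamma\otimes\gamma'$. Hence

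$$T\mathcal R_k\oplus(\gamma\otimes\gamma)\cong\gamma^{\oplus2d}.$$

Put $r=\lfloor k/2\rfloor$, and write the Pontryagin class as $p(\gamma)=\prod_{i\le r}(1+y_i)$ with formal roots $y_i=x_i^2$. Then $p(T\mathcal R_k)^{-1}=\sum_j\nu_j$, where

$$\nu(t)=\sum_j\nu_jt^j=\prod_i\frac{1+4y_it}{(1+y_it)^{a}}\ \prod_{i<l}\big(1+(x_i+x_l)^2t\big)^2\big(1+(x_i-x_l)^2t\big)^2. \tag{1}$$

Here $a=2d$ for even $k$, and $a=2d-2$ for odd $k$. Each $\nu_j$ is a symmetric form of degree $j$ in $y$.

**Lemma C.1 (Nilpotence).** *Let $r\ge1$, $a>2r^2-r$, $F\ge0$ and $n=r^2+r$. In the ring of symmetric polynomials in $y$, the ideal $(\nu_{F+1},\dots,\nu_{F+n})$ contains every form of degree greater than $r(F+n-1)$.*

*Proof.* Specialize $y$ to a complex common zero of the generators. By (1), $\nu(t)$ is a product of integer powers of $n$ factors of the form $1+\lambda t$. Logarithmic differentiation gives $G\nu'=H\nu$, where $G(0)=1$, $\deg G\le n$ and $\deg H<n$. Thus $j\nu_j$ is a linear combination of $\nu_{j-1},\dots,\nu_{j-n}$.

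Since $n$ consecutive coefficients vanish, $\nu(t)$ is a polynomial. The numerator in (1) has degree at most $2r^2-r<a$, so any $y_i\ne0$ would produce a pole. Hence $y=0$.

Macaulay's bound states that forms of degree at most $b$ in $r$ variables, with no common complex zero except the origin, generate every form of degree greater than $r(b-1)$ (see Lazard, 1983). Apply it with $b=F+n$, and average the resulting expression over permutations of the variables. □

### C.2 Proof of Theorem 4.2

The upper bound is B.1. For the lower bound, put $f=N-\dim\mathcal R_k$.

Near the image of $E$, the truncation $\pi=[D]_k$ is a $C^1$ map to $\mathcal R_k$ with $\pi E=\mu$. Since $\mu$ is a submersion, the chain rule shows that $\pi$ is a submersion on an open set $Z\supset E(\Theta_*)$. So $f\ge0$, which settles $k=1$.

Let $k\ge2$, and suppose $f<k(k-1)/2$. The bundle $\ker d\pi$ has rank $f$, and $\ker d\pi\oplus\pi^*T\mathcal R_k\cong TZ$ is trivial. Therefore $\pi^*\nu_j=0$ for all $j>F=\lfloor f/2\rfloor$.

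We have $F\le(k^2-k-2)/4$ and $r^2+r\le(k^2+2k)/4$. By Lemma C.1, every symmetric form in $y$ of degree greater than

$$b_0=\tfrac14k^3+\tfrac18k^2-\tfrac34k$$

vanishes in $H^*(Z)$.

Put $m=\lfloor d/2\rfloor\ge(k^3+k^2)/2$. Then $m-2k\ge2b_0$, because $k\ge2$. The class $\bar c_j(\gamma\otimes\mathbb C)$ is zero for odd $j$, and it is a symmetric form of degree $j/2$ for even $j$. So it vanishes on $Z$ for every $j>m-2k$.

With $J$ as in B.4, let

$$P_0=\{(U,JU):U\in V_k(\mathbb C^m)\},\qquad\mathcal B_0=\mu(P_0)\cong P_0/\mathrm O(k).$$

The set $Z_0=\pi^{-1}(\mathcal B_0)$ is a manifold of dimension $\dim\mathcal B_0+f<\dim P_0$, and it contains $E(P_0)$. For $z\in Z_0$, let $\varphi(z)\in\mathrm{Gr}_k(\mathbb C^m)$ be the complex span of the column space of $\pi(z)$. Then $\varphi E=\rho$ on $P_0$, and $\varphi$ pulls the tautological bundle back to $\pi^*\gamma\otimes\mathbb C$.

By Lemma A.2, $H^*(Z_0)\to H^*(P_0)$ is onto. This is impossible, because $P_0$ has nonzero cohomology in degree $\dim P_0>\dim Z_0$. □

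### C.3 Proof of Theorem 4.3

*Upper bound.* The map $M\mapsto(\operatorname{col}M,M)$ identifies $\mathcal R_k$ with an open subset of the total space of $\gamma\otimes\mathbb R^d$ over $\mathrm{Gr}_k(\mathbb R^d)$. The base has dimension $b=k(d-k)$. By Whitney's theorem it embeds in $\mathbb R^{2b}\subset\mathbb R^{2b+dk}$, with a normal bundle of rank $b+dk$.

A generic bundle map from $\gamma\otimes\mathbb R^d$ to this normal bundle is injective, since the noninjective linear maps have codimension $b+1$. The tubular neighborhood theorem then embeds $\mathcal R_k$ in dimension $2b+dk=3dk-2k^2$. A tubular neighborhood of the image supplies the decoder.

*Lower bound.* An invariant $E$ descends to a $C^1$ map on $\mathcal R_k^S$. That map has a differentiable left inverse, so it is an immersion. Its normal bundle has rank $N-S(2dk-k^2)$, and its Pontryagin class is the product of the classes $\sum_j\nu_j$ of the factors. By the Künneth formula,

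$$\nu_j\ne0\text{ in }H^*(\mathcal R_k)\quad\Longrightarrow\quad N\ge S(2dk-k^2+2j). \tag{2}$$

Write $k=2r$ and $d=2m$, and restrict to the projectors $\mathrm{Gr}_k(\mathbb R^d)\subset\mathcal R_k$. The rational cohomology of this Grassmannian is the ring of symmetric polynomials in $y$ modulo the complete symmetric forms $h_j$ with $j>m-r$.

Let $\Delta=\prod_{i<l}(y_i-y_l)$. The product $\Delta h_j$ is the alternant with largest exponent $j+r-1$, which is at least $m$ when $j>m-r$. So if $\nu_j$ vanishes in cohomology, then

$$\Delta\nu_j\in(y_1^m,\dots,y_r^m). \tag{3}$$

By (1), $\Delta\sum_j\nu_j=W(y)\prod_i(1+y_i)^{-2d}$, where

$$W=\Delta\prod_i(1+4y_i)\prod_{i<l}\big(1+2(y_i+y_l)+(y_i-y_l)^2\big)^2 .$$

The nonzero polynomial $W$ has degree $\ell=5r-4$ in each variable. We may assume $m-1-\ell\ge0$, since otherwise the claimed bound is weaker than $N\ge S\dim\mathcal R_k$.

Consider a nonzero polynomial $\omega(y)=\sum_{s\le\ell}\omega_s(1+y)^s$ in one variable. The coefficient of $y^n$ in $\omega(y)(1+y)^{-2d}$ is

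$$(-1)^n\sum_{s\le\ell}\omega_s\binom{n+2d-s-1}{2d-s-1}.$$

Divide by $(-1)^n(n+1)\cdots(n+2d-\ell-1)$. The binomial coefficients become polynomials in $n$ of the distinct degrees $\ell-s$, so the sum vanishes for at most $\ell$ values of $n\ge0$. Hence the linear map sending $\omega$ to the $\ell+1$ coefficients with $m-1-\ell\le n\le m-1$ is injective.

Its $r$-th tensor power is also injective. Applying that power to $W$, we find that some $\Delta\nu_j$ contains a monomial with every exponent in $[m-1-\ell,\,m-1]$. By (3), this $\nu_j$ is nonzero in cohomology. Comparing degrees gives

$$2j\ \ge\ 2r(m-5r+3)-r(r-1)=\tfrac12dk-\tfrac{11}4k^2+\tfrac72k .$$

Substituting in (2) proves the bound. □

### C.4 Proof of Proposition 4.4

Let $E_1$ be the derivative of $E$ at $0$, and $D_1$ the derivative of $D$ at $E(0)$. Since $d\mu_0=0$, we have $D_1E_1=0$. Hence $N\ge\operatorname{rank}E_1+\operatorname{rank}D_1$.

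Differentiate $\mu=D\circ E$ twice at $0$, along $(A,B)\in\ker E_1$ and an arbitrary $(A',B')$. This shows that $AB'^\top+A'B^\top$ lies in the image of $D_1$.

Let $\mathcal U$ be the span of the columns of all such $A$, and $\mathcal V$ the span of the columns of all such $B$. Write $a=\dim\mathcal U$ and $b=\dim\mathcal V$. The image of $D_1$ contains $\mathcal U\otimes\mathbb R^d+\mathbb R^d\otimes\mathcal V$, so

$$\operatorname{rank}D_1\ge d(a+b)-ab\ge\tfrac d2(a+b)\ge k(a+b)\ge\dim\ker E_1 .$$

Therefore $N\ge\operatorname{rank}E_1+\dim\ker E_1=2dk$. □
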